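# Finding Local Minima When Nodes Choose When to Perturb

Claude

*Autonomous unpublished manuscript*

## Abstract

The decentralized algorithm PEDESTAL lets each node decide from its own gradient tracker when to draw a random perturbation. We ask whether this freedom is harmless. It is not: even when every perturbation is fresh and isotropic, the timing alone can balance the iterates on a saddle. We construct noiseless problems on $n$ nodes where PEDESTAL, run with curvature tolerance $\epsilon_H$, returns a point of curvature $-\tilde\Omega(\min\{n\epsilon_H,1\})$. Under general timing rules, uniform perturbations can hold gradient descent at a saddle for a time exponential in the dimension, and shrinking them still leaves a polynomial delay. We then show that a heavy-tailed perturbation radius reduces the cost of every timing rule to a polylogarithmic factor. The resulting algorithm, PLINTH, finds an $(\epsilon,\sqrt\epsilon)$-second-order stationary point with $\tilde O(\epsilon^{-3}/n)$ stochastic gradients per node for small $\epsilon$. Any single node can certify the result, even if an adversary schedules additional perturbations.

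## 1 Introduction

In decentralized optimization, worker nodes train a common model by exchanging messages with their neighbors. When the objective is nonconvex, a small gradient may indicate a saddle point. The usual test is to add a random perturbation and wait: if the iterates stay nearby, the point is accepted as an approximate local minimum (Jin et al. [2017]).

On a network, someone must decide when to perturb. PDGT (Tziotis et al. [2020]) coordinates this decision. PEDESTAL (Anonymous [2023]) lets each node make it independently, as soon as its own gradient tracker becomes small. This attractive design creates two difficulties.

(1) While one node waits for the outcome of its test, others may perturb in response to the trajectory. Their decisions form a feedback loop around an unstable equilibrium.

(2) The standard analysis compares two runs that differ in one perturbation and cancels all later perturbations between them. Under feedback, the two runs need not perturb at the same times, so the cancellation fails.

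These observations lead to our question:

*Can perturbations that are individually fresh and isotropic hide a saddle point through their timing alone? If so, is there a perturbation law that works however it is timed?*

Both answers are yes. We consider the problem

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim D_i}F_i(x,\xi),\tag{1}$$

where node $i$ samples from its own distribution $D_i$. A point $x$ is an $(\epsilon,\epsilon_H)$-second-order stationary point if $\|\nabla f(x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(x))\ge-\epsilon_H$. Our contributions are these:

- We show that PEDESTAL's own threshold rule can make it accept a saddle whose negative curvature exceeds the tolerance by a factor $\tilde\Omega(n)$, up to constant curvature (Theorem 1).
- We show that uniform perturbations can be timed to delay escape exponentially. Moreover, a bounded mean-zero law can withstand all timing rules in our test only if its maximum is polynomially larger than its standard deviation (Theorem 2).
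- We propose PLINTH (Perturbation with Levels, INdependent Timing and Heavy tails). It has near-optimal gradient complexity under every timing rule, and its stopping test is local to one node (Theorem 3).

## 2 Related Work

Table 1 compares how existing methods schedule their perturbations.

| Method | Decentralized | Perturbation times | Acceptance test |
|---|---|---|---|
| PGD, SSRGD, LENA | no | one, then a waiting period | central |
| PDGT | yes | coordinated | aggregation |
| Vlaski and Sayed [2019] | yes | noise in every round | none |
| PEDESTAL | yes | local threshold | $n/10$ nodes; can fail (Theorem 1) |
| PLINTH (this paper) | yes | local threshold plus any rule | one node |

Table 1: Perturbation schedules of methods for second-order optimality.

### 2.1 Decentralized Algorithms

GT-HSGD (Xin et al. [2021]) combines gradient tracking with the STORM estimator (Cutkosky and Orabona [2019]). For small $\epsilon$, it reaches first-order stationarity with $O(\epsilon^{-3}/n)$ gradients per node. Second-order guarantees appear in Daneshmand et al. [2020], Tziotis et al. [2020] and Vlaski and Sayed [2019].

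PEDESTAL is the closest work, and we inherit its architecture. Equation (33) in the proof of its Lemma 6 uses the cancellation described in (2). Theorem 1 shows that the resulting guarantee, its Lemma 7, fails once $n$ exceeds a polylogarithmic threshold. This numbering refers to the submitted manuscript. Our counterexample concerns the dependence on $n$ and does not dispute the exponent of $\epsilon$ on a fixed network.

### 2.2 Centralized Algorithms

PGD (Jin et al. [2017]), SSRGD (Li [2019]) and LENA, also called Pullback (Chen et al. [2022]), draw no further perturbation during a test. Jin et al. [2021] perturb in every round. Both designs exclude feedback through timing. Guo et al. [2020] adapt the direction of the perturbation to the history.

Yin et al. [2019] show that a perturbation works despite adversarial errors if it is sufficiently larger than they are. Our Lemma 2 uses this idea. Our additional obstacle is that the errors are themselves perturbations with the same law, so enlarging the radius gains nothing.

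Chen et al. [2026] prove a high-dimensional $\tilde\Omega(\epsilon^{-3})$ lower bound with bounded noise and sample-wise Lipschitz gradients and Hessians. It applies to our total gradient complexity by giving every node the same distribution.

### 2.3 Noise as a Control

Noise can stabilize unstable systems (Arnold et al. [1983]), and so can feedback of very few bits (Kostina et al. [2018]). Adaptively pausing a random walk can localize it (Gurel-Gurevich et al. [2014]). Our lower bounds bring these ideas to saddle-point tests.

Heavy-tailed steps have long been used to jump between basins (Szu and Hartley [1987]). Our perturbations are all tiny, and only their ratios matter. We know of no earlier escape guarantee that holds for arbitrary adaptive timing.

## 3 Method

### 3.1 Algorithm

Nodes communicate through a weight matrix $W=(w_{ij})$. Node $i$ holds a model $x_t^{(i)}$, a gradient estimator $v_t^{(i)}$ and a tracker $y_t^{(i)}$. A bar denotes the average over nodes.

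We first recall PEDESTAL. With exact gradients its estimator is $v_t^{(i)}=\nabla f_i(x_t^{(i)})$, and its tracker is

$$y_t^{(i)}=\sum_jw_{ij}\big(y_{t-1}^{(j)}+v_t^{(j)}-v_{t-1}^{(j)}\big),\qquad y_{-1}=v_{-1}=0.$$

Each node takes the step $-\eta y_t^{(i)}$, and the models are then mixed by $W$. A node in the descent phase that sees $\|y_t^{(i)}\|\le C_v$ replaces its step by a uniform vector from the ball $B_0(r)$. It saves its current model and enters the escaping phase, which lasts until it moves farther than $C_d$ from that model. Once $n/10$ nodes have spent $C_T$ consecutive rounds in this phase, PEDESTAL returns the average model from $C_T$ rounds earlier.

**Definition 1.** A *timing rule* chooses bits $a_t^{(1)},\dots,a_t^{(n)}$ in round $t$, before that round's random variables are drawn. It may depend measurably on the losses, the entire history of all nodes, and an independent seed. Node $i$ perturbs when $a_t^{(i)}=1$.

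PLINTH is given in Algorithm 1. Here $\operatorname{clip}$ is the projection onto $B_0(2C_v)$, and $\Lambda=e^\iota$ for an integer parameter $\iota$.

**Algorithm 1** PLINTH, on node $i$

*Initialize.* Set $x_0^{(i)}=x_0$ and $esc^{(i)}=-1$. Let $v_0^{(i)}$ be the mean of $b_0$ sample gradients at $x_0$. Obtain $y_0$ from $v_0$ by $T_0$ mixing steps.

*For* $t=0,\dots,T-1$:

1. If $\|y_t^{(i)}\|\le C_v$, increase $esc^{(i)}$ by one. Otherwise set it to $-1$.
2. If $esc^{(i)}\ge C_T$, **report** $x_t^{(i)}$ and keep running.
3. Take $a_t^{(i)}$ from the timing rule. Force $a_t^{(i)}=1$ if $esc^{(i)}\in\{0,C_T,2C_T,\dots\}$.
4. Draw a *level* $\ell\ge1$ with $\Pr(\ell=k)=2^{-k}$. Draw $p_t^{(i)}$ uniformly from the ball of *radius* $\Lambda^{\min\{\ell,\iota\}-\iota-1}$ centered at $0$.
5. Set $x_{t+1}^{(i)}=\sum_jw_{ij}\big(x_t^{(j)}-\eta\operatorname{clip}(y_t^{(j)})\big)$.
6. With one fresh sample $\xi$, set
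$$v_{t+1}^{(i)}=\nabla F_i(x_{t+1}^{(i)},\xi)+(1-\beta)\big(v_t^{(i)}-\nabla F_i(x_t^{(i)},\xi)\big)+a_t^{(i)}p_t^{(i)}.$$
7. Set $y_{t+1}^{(i)}=\sum_jw_{ij}\big(y_t^{(j)}+v_{t+1}^{(j)}-v_t^{(j)}\big)$.

### 3.2 Discussion

#### 3.2.1 How Timing Hides a Saddle

There are two mechanisms. In high dimension, a uniform perturbation has a nearly deterministic length and almost no component along the unstable direction. A small nonlinearity can convert that length into a predictable push along the unstable direction. Each decision to perturb then supplies one bit of control.

The second mechanism needs no nonlinearity. A mean-zero random walk on the line is recurrent (Chung and Fuchs [1951]). A rule can therefore keep perturbing until the unstable coordinate is small again, and then pause.

#### 3.2.2 Why Heavy Tails Help

In PLINTH, a perturbation outweighs all perturbations of lower level combined. To interfere with it, the rule must obtain another of at least the same level. Each time this happens, the highest level rises with probability $1/2$. Only logarithmically many levels appear in polynomially many draws, so the rule can interfere only logarithmically many times in one test.

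#### 3.2.3 Clipping and Termination

Clipping gives deterministic bounds on the disagreement between nodes. One small tracker therefore implies that all trackers are small, and no quorum is needed. We perturb the estimator because, with batch size one, a jump in the model would be registered through a single sample Hessian, which may miss the unstable direction.

## 4 Convergence Analysis

### 4.1 Assumptions

Dividing the losses by a constant lets us normalize the noise and smoothness bounds to one.

**Assumption 1.** *(Lower Bound)* $f(x_0)-\inf f\le\Delta$.

**Assumption 2.** *(Bounded Noise)* Samples are independent, $\mathbb E\nabla F_i(x,\xi)=\nabla f_i(x)$, and $\|\nabla F_i(x,\xi)-\nabla f_i(x)\|\le1$.

**Assumption 3.** *(Smoothness)* The gradient and Hessian of every $F_i(\cdot,\xi)$ are $1$-Lipschitz.

**Assumption 4.** *(Spectral Gap)* $W$ is nonnegative and doubly stochastic, and $\lambda=\|W-J\|_2<1$, where $J=\mathbf 1\mathbf 1^\top/n$.

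These are PEDESTAL's assumptions, except that it states a variance bound. Its Eq. (7) uses the almost-sure bound of Assumption 2. We write $G=\max_i\|\nabla f_i(x_0)\|$ and

$$\tau=1+\sum_{k\ge0}\|W^k-J\|_{\infty\to\infty}.$$

The $k$-th term is at most $\min\{2,\sqrt n\lambda^k\}$, so $\tau=O(\log(2n)/(1-\lambda))$.

### 4.2 Main Theorems

Throughout, $c_0>0$ is a sufficiently small absolute constant.

**Theorem 1.** *Let $n\ge20$, $W=(I+J)/2$ and $\delta\in(0,1)$. Suppose the parameters of PEDESTAL satisfy $\eta\le1$, $C_v\le c_0$, $0<r\le\eta C_v$ and $4\eta C_vC_T\le C_d\le1$. Let*

$$0<\gamma\le\min\Big\{c_0,\ \frac{n}{100\,\eta C_T}\Big\}.$$

*For every $d\ge\operatorname{poly}(n/(\eta\gamma r\delta))$ there are noiseless losses satisfying Assumptions 1–4, with $\Delta\le1$, for which the following holds with probability at least $1-\delta$. PEDESTAL terminates after $C_T$ rounds, and $\lambda_{\min}(\nabla^2f)\le-\gamma$ at every average iterate, including the returned one.*

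For small $\epsilon$ and $\epsilon_H=\sqrt\epsilon$, PEDESTAL's prescribed parameters satisfy these conditions. They have $\eta C_T=\tilde O(1/\epsilon_H)$, with only logarithmic dependence on $n$ and $d$. We may therefore take $\gamma=\tilde\Omega(\min\{n\epsilon_H,1\})$. No adversary acts during this run.

**Theorem 2.** *Let $0<\gamma\le c_0$.*

*(a) Let $0<r\le1/2$ and $d\ge2$. Consider $x_{t+1}=x_t-\nabla f(x_t)+a_tp_t$, with $p_t$ uniform in $B_0(r)$. There are a lower-bounded $f$ with $O(1)$-Lipschitz gradient and Hessian, a starting point and a timing rule with the following property. With probability at least $1-3Te^{-dr^4/200}$, the first $T$ iterates stay within $2r$ of a saddle of curvature $-\gamma$. Without perturbations, they reach distance $1$ in $O(\gamma^{-1}\log(1/r))$ rounds.*

*(b) Run Algorithm 1 with $n=d=1$ and $\eta,\beta\in(0,1]$. Replace step 4 by any mean-zero law with variance $\varsigma^2>0$ and $|p|\le D\varsigma$. For all sufficiently small $\varsigma$, there are a noiseless loss and a timing rule under which the node reports a point of curvature $-\gamma$ in round $C_T$ with probability at least*

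$$1-3D\sqrt{\eta\gamma}\,(1+\eta\gamma C_T).$$

By (b), a reliable test of the usual length $C_T=\tilde O(1/(\eta\gamma))$ requires $D=\tilde\Omega((\eta\gamma)^{-1/2})$. Uniform perturbations require $C_T=\Omega((\eta\gamma)^{-3/2})$, however small they are.

**Theorem 3.** *Let Assumptions 1–4 hold, $\delta\in(0,1)$ and $0<\epsilon\le(n\tau^2)^{-4}$. For a large absolute constant $C$, put $\iota=\lceil C\log(2nd(1+\Delta+G)/(\epsilon\delta))\rceil$ and*

$$C_v=\frac{\epsilon}{\iota^8},\qquad \eta=\frac{nC_v}{\iota^5},\qquad \beta=\eta C_v,\qquad b_0=\lceil1/\beta\rceil,\qquad T_0=\lceil3\tau\rceil\iota,$$

$$h=\Big\lceil\frac{8\iota^2}{\eta\sqrt\epsilon}\Big\rceil,\qquad C_T=4\iota(h+1),\qquad T=\Big\lceil\frac{(1+\Delta)\iota^5}{\eta C_v^2}\Big\rceil.$$

*For every timing rule, with probability at least $1-\delta$:*

*(a) every point reported by any node is an $(\epsilon,\sqrt\epsilon)$-second-order stationary point;*

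*(b) in some round, all nodes report.*

*Each node uses $\tilde O((1+\Delta)/(n\epsilon^3))$ stochastic gradients and communication rounds.*

Appendices A and B prove Theorem 3. Appendices C and D prove Theorems 1 and 2.

## 5 Conclusion

Letting nodes choose when to perturb creates feedback that can defeat the standard test for a local minimum. Drawing the radius from a heavy-tailed law neutralizes every such feedback at polylogarithmic cost.

Our results are theoretical. We have not optimized the logarithmic factors, the range of $\epsilon$ or the number of communication rounds. The smallest radii need $O(\iota^2)$ bits of precision. We also do not show that the factor $n$ in Theorem 1 is the worst possible for PEDESTAL.

## A Proof of Theorem 3

### A.1 Notation

A capital letter $U=(u^{(1)},\dots,u^{(n)})$ stacks one vector per node. We write $\|U\|=\max_i\|u^{(i)}\|$ and $U^\perp=(u^{(i)}-\bar u)_i$. Constants in $O(\cdot)$ are absolute and independent of $C$. Step 7 preserves the identity $\bar y_t=\bar v_t$.

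Since $\eta=n\epsilon/\iota^{13}$ and $n^2\tau^4\sqrt\epsilon\le1$, the parameters satisfy

$$\frac{n\tau^4\eta}{\sqrt\epsilon}\le\iota^{-13},\qquad \beta C_T=O\Big(\frac{\sqrt\epsilon}{\iota^5}\Big),\qquad \max\{n,d,T,\iota,G+1,1/\beta,1/\delta\}\le\Lambda^{1/100}.\tag{2}$$

### A.2 Outline

The first lemma controls the trackers.

**Lemma 1.** *(Tracking) In every run and every round,*

$$\|X_t^\perp\|\le\beta/2,\qquad\|X_{t+1}-X_t\|\le3\beta,\qquad\|Y_t^\perp\|\le C_v/\iota^2.$$

*Let $\kappa=C_1C_v/\iota^2$ for a suitable absolute constant $C_1\ge1$. With probability at least $1-\Lambda^{-1/2}$, we have $\|y_t^{(i)}-\nabla f(\bar x_t)\|\le\kappa$ for all $i$ and $t\le T$.*

The second says that a perturbation exposes a saddle if the later ones have lower levels. It places no restriction on their times.

**Lemma 2.** *(Dominant Perturbation) Fix a node $j$ and a round $s$. Let $\mathcal E$ be the event that all of the following hold:*

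- *node $j$ perturbs in round $s$, with some radius $R$;*
- *$\lambda_{\min}(\nabla^2f(\bar x_s))\le-\sqrt\epsilon/2$;*
- *in rounds $s+1,\dots,s+h$, no tracker is clipped and every applied perturbation has radius at most $R/\Lambda$.*

*Then $\Pr(\mathcal E)\le\Lambda^{-1/10}$.*

Now list the applied perturbations by round, breaking ties by node. From a given starting position in this list, call an entry a *record* if its level is at least every earlier level from that position on. The starting entry is a record.

**Lemma 3.** *(Few Records) With probability at least $1-2nT\Lambda^{-1/2}$, all levels in the list are at most $\iota$, and there are at most $4\iota$ records from every starting position.*

**Lemma 4.** *(Quiet Window) On the event of Lemma 1, there are $C_T+1$ consecutive rounds in which every tracker has norm at most $C_v$.*

We now prove the theorem. By (2) and a union bound, with probability at least $1-\delta$ the events of Lemmas 1 and 3 hold and none of the $nT$ events of Lemma 2 occurs. Lemma 4 then gives (b).

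Suppose node $i$ reports in round $t$. It made a forced perturbation in some round $s_0\in(t-2C_T,\,t-C_T]$, and its tracker had norm at most $C_v$ throughout $[s_0,t]$. By Lemma 1, no node was clipped in that interval.

The records starting from this perturbation divide $[s_0,s_0+C_T]$ into at most $4\iota$ gaps. One gap has length at least $h+1$. So there is a record, in some round $s\in[s_0,t]$, followed by $h$ unclipped rounds that contain only lower levels. Because the event of Lemma 2 does not occur,

$$\lambda_{\min}(\nabla^2f(\bar x_s))>-\sqrt\epsilon/2.$$

Also $\|x_t^{(i)}-\bar x_s\|\le6\beta C_T+\beta\le\sqrt\epsilon/2$, so the curvature condition holds at $x_t^{(i)}$. Finally, $\|\nabla f(x_t^{(i)})\|\le C_v+\kappa+\beta\le\epsilon$. This proves (a). The cost is $b_0+2T$ gradients and $T_0+2T$ exchanges per node. □

## B Proof of Lemmas

### B.1 Proof of Lemma 1

Clipped steps have length at most $2\beta$. Lemma 5 gives $\|X_t^\perp\|\le2\tau\beta$, and hence $\|X_{t+1}-X_t\|\le6\tau\beta$.

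The error $e_t^{(i)}=v_t^{(i)}-\nabla f_i(x_t^{(i)})$ obeys

$$e_{t+1}^{(i)}=(1-\beta)e_t^{(i)}+m_t^{(i)}+a_t^{(i)}p_t^{(i)}.\tag{3}$$

Here $m_t^{(i)}$ is the fresh sample's gradient error at $x_{t+1}^{(i)}$, minus $1-\beta$ times its error at $x_t^{(i)}$. It is conditionally centered and satisfies $\|m_t^{(i)}\|\le\beta+2\|X_{t+1}-X_t\|$.

Since $\|p_t^{(i)}\|\le\Lambda^{-1}\le\beta$ and $\|e_0^{(i)}\|\le1$, we obtain $\|e_t^{(i)}\|\le14\tau$. It follows that $\|V_{t+1}-V_t\|\le34\tau\beta$.

The norms $\|W^k-J\|_{\infty\to\infty}$ are nonincreasing and submultiplicative, and their sum is at most $\tau$. The one with $k=\lceil3\tau\rceil$ is thus at most $1/3$, which gives $\|Y_0^\perp\|\le3^{-\iota}(G+1)\le\beta$. By Lemma 5,

$$\|Y_t^\perp\|\le35\tau^2\beta\le C_v/\iota^2.$$

Clipping is $1$-Lipschitz. Apply Lemma 5 to $X_t$ again, subtracting the common step $-\eta\operatorname{clip}(\bar y_t)$. This gives $\|X_t^\perp\|\le35\tau^3\eta\beta\le\beta/2$, and so $\|X_{t+1}-X_t\|\le3\beta$.

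Now $\|m_t^{(i)}\|\le7\beta$. Unroll (3) and average over nodes. The sample errors, including those of the initial batch, form a martingale whose squared increment bounds sum to at most $50\beta/n$. By Lemma 6 and a union bound over $t$, their contribution is $O(\sqrt{\iota\beta/n})=O(C_v/\iota^2)$ with the stated probability. The perturbations contribute at most $T/\Lambda\le C_v/\iota^2$. Adding $\|X_t^\perp\|+\|Y_t^\perp\|$ completes the proof. □

### B.2 Proof of Lemma 2

**Coupling.** Let $H=\nabla^2f(\bar x_s)$ have smallest eigenvalue $-\gamma$, with unit eigenvector $\mathbf e$. We may restrict attention to $\gamma\ge\sqrt\epsilon/2$ and $a_s^{(j)}=1$.

Construct a second run by resampling only the $\mathbf e$-component of $p_s^{(j)}$, conditionally on its radius and orthogonal component. All other samples, levels, vectors and seeds are shared. The timing rule acts separately on each run's history. Given the shared variables, $\mathcal E$ and its copy $\mathcal E'$ are independent and equally likely. Jensen's inequality gives $\Pr(\mathcal E)^2\le\Pr(\mathcal E\cap\mathcal E')$.

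Orient $\mathbf e$ so that the two perturbations differ by $r_0\mathbf e$ with $r_0\ge0$. The two components are conditionally uniform on a symmetric interval. By the density bound in Lemma 7, its half-length is below $R\Lambda^{-1/4}$ with probability at most $2\sqrt d\,\Lambda^{-1/4}$. Hence

$$r_0\ge R\Lambda^{-1/2}\tag{4}$$

except with probability $3\sqrt d\,\Lambda^{-1/4}$. Condition on both histories up to these perturbations, and assume (4).

Let $\tilde X_k,\tilde V_k,\tilde Y_k$ be the differences between the runs at time $s+1+k$. Let $\tilde x_k,\tilde v_k$ be the node averages of the first two. Then $\tilde X_0=0$, the only nonzero block of $\tilde V_0$ is $r_0\mathbf e$, and $\tilde Y_0=W\tilde V_0$. Put

$$K=\Big\lceil\frac{4\iota^2}{\eta\gamma}\Big\rceil\le h,\qquad\mu_k=\frac{r_0}n(1+\eta\gamma)^k,\qquad u_k=\max_{l\le k}\|\tilde X_{l+1}-\tilde X_l\|.$$

**Sample noise.** We have

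$$\tilde V_{k+1}=(1-\beta)\tilde V_k+D_k+\Pi_k,\tag{5}$$

where $\Pi_k$ is the difference of the applied perturbations and

$$D_k^{(i)}=A\tilde X_{k+1}^{(i)}-(1-\beta)A'\tilde X_k^{(i)}.$$

The matrices $A,A'$ average the same sample's Hessian over the segments joining the two runs at consecutive times. They have norm at most $1$, and $\|A-A'\|\le3\beta$ by Lemma 1. For $k<K$, it follows that

$$\|D_k\|\le u_k+4\beta ku_k\le2u_k.$$

The value $u_l$ is known before the samples in $D_l$ are drawn. Let $\mathbb E_l$ denote expectation over those samples, and define

$$\nu_k=\frac1n\sum_{l<k}\sum_i(1-\beta)^{k-1-l}\big(D_l^{(i)}-\mathbb E_lD_l^{(i)}\big)\,\mathbf 1\{u_l\le24n\tau^2\eta\mu_l\}.$$

Since $\sum_{l<k}\mu_l^2\le\mu_k^2/(\eta\gamma)$, Lemma 6 and (2) give

$$\|\nu_k\|=O\Big(\sqrt{\iota n\tau^4\eta/\gamma}\Big)\mu_k=O(\iota^{-6})\mu_k\qquad(k\le K),\tag{6}$$

except with probability $2T/\Lambda$. We show that (4) and (6) exclude $\mathcal E\cap\mathcal E'$. The exceptional probabilities sum to at most $\Lambda^{-1/5}$, so this will prove the lemma.

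**Consensus error.** Suppose $\mathcal E\cap\mathcal E'$ holds. Then clipping is inactive and $\|\Pi_k\|\le2R/\Lambda\le r_0$. From (5) and $\beta(K+1)\le1/4$ we get $\beta\|\tilde V_k\|\le u_k+r_0$, and therefore $\|\tilde V_{k+1}-\tilde V_k\|\le3(u_k+r_0)$. Two applications of Lemma 5 yield

$$\|\tilde Y_k^\perp\|\le4\tau(u_k+r_0),\qquad\|\tilde X_{k+1}^\perp\|\le4\tau^2\eta(u_k+r_0).\tag{7}$$

The averages satisfy $\tilde x_{k+1}=\tilde x_k-\eta\tilde v_k$. Hence $u_k\le\eta\max_{l\le k}\|\tilde v_l\|+8\tau^2\eta(u_k+r_0)$, which rearranges to

$$u_k\le2\eta\max_{l\le k}\|\tilde v_l\|+16\tau^2\eta r_0.\tag{8}$$

**Growth.** Define $\zeta_k$ by $\tilde v_k=H\tilde x_k+(1-\beta)^k\mu_0\mathbf e+\zeta_k$. Solving the recursion gives

$$\tilde x_k=-\eta\frac{(1+\eta\gamma)^k-(1-\beta)^k}{\eta\gamma+\beta}\mu_0\mathbf e-\eta\sum_{l<k}(I-\eta H)^{k-1-l}\zeta_l.\tag{9}$$

We prove $\|\zeta_k\|\le\mu_k/\iota^3$ by induction, starting from $\zeta_0=0$. Assume it for all $l<k$.

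As $\beta\le\eta\gamma$, the first term of (9) has norm between $(\mu_k-\mu_0)/(2\gamma)$ and $\mu_k/\gamma$. The second has norm at most $5\mu_k/(\gamma\iota)$. Diagonalizing $H$ also gives

$$\|\eta H(I-\eta H)^m\|\le\eta\gamma(1+\eta\gamma)^m+\frac1{m+1}.$$

Thus $\|\tilde x_k\|\le2\mu_k/\gamma$ and $\|H\tilde x_k\|\le2\mu_k$, and the same bounds hold at earlier indices. For $l<k$ we obtain $\|\tilde v_l\|\le4\mu_l$, so (8) gives $u_l\le24n\tau^2\eta\mu_l$. All indicators in $\nu_k$ therefore equal one.

Let $\Gamma_k^{(i)}$ be the difference of $\nabla f_i$ between the runs at time $s+1+k$. Since $\mathbb E_lD_l=\Gamma_{l+1}-(1-\beta)\Gamma_l$ and $\Gamma_0=0$, unrolling (5) gives

$$\zeta_k=(\bar\Gamma_k-H\tilde x_k)+\nu_k+\sum_{l<k}(1-\beta)^{k-1-l}\bar\Pi_l.$$

Both runs lie within $3\beta(k+2)$ of $\bar x_s$. By Assumption 3 and (7), the first term has norm at most

$$\|\tilde X_k^\perp\|+3\beta(k+2)\|\tilde x_k\|=O\Big(n\tau^2\eta+\frac{\iota^2C_v}{\gamma^2}\Big)\mu_k=O(\iota^{-6})\mu_k.$$

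The second is bounded by (6). The third is at most $2TR/\Lambda\le\iota^{-6}\mu_0$, by (2) and (4). This closes the induction.

Finally, $R\ge e^{-\iota^2}$ and $(1+\eta\gamma)^K\ge e^{2\iota^2}$, so (9) gives $\|\tilde x_K\|\ge\mu_K/4>1$. Each average model moves at most $2\beta$ per round, so $\|\tilde x_K\|\le4\beta K\le1$. This is a contradiction. □

### B.3 Proof of Lemma 3

The perturbing nodes are selected before their levels are drawn. The listed levels, extended with independent draws after the last one, are therefore independent with the law of step 4. One of the first $nT$ exceeds $\iota$ with probability at most $nT2^{-\iota}$.

Fix a starting position. By memorylessness, each subsequent record strictly exceeds the previous one with probability $1/2$, independently. If there are $4\iota+1$ records of level at most $\iota$, then fewer than $\iota$ of these $4\iota$ trials succeed. Hoeffding's inequality bounds this probability by $e^{-\iota/2}$. A union bound over starting positions finishes the proof. □

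### B.4 Proof of Lemma 4

Write $g_t=\nabla f(\bar x_t)$. By Lemma 1,

$$\bar x_{t+1}=\bar x_t-\eta\big(\operatorname{clip}(g_t)+\zeta_t\big),\qquad\|\zeta_t\|\le\kappa.$$

Smoothness and $2\eta^2C_v^2\le\eta\kappa^2/4$ give

$$f(\bar x_{t+1})-f(\bar x_t)\le-\eta\|g_t\|\big(\|\operatorname{clip}(g_t)\|-\kappa\big)+\eta\kappa^2/4.$$

The right side is at most $-7\eta\kappa^2/4$ if $\|g_t\|\ge2\kappa$, and at most $\eta\kappa^2/2$ otherwise. If the first case occurred at least $T/3$ times, the total decrease would be at least $T\eta\kappa^2/4>\Delta$. So it occurs fewer than $T/3$ times. Since $T\ge3C_T$, there are rounds $t_1$ and $t_2=t_1+C_T<T$ with $\|g_{t_1}\|,\|g_{t_2}\|<2\kappa$.

It remains to bound the gradient between them. Let $H=\nabla^2f(\bar x_{t_1})$ and $q_t=g_{t_1}+H(\bar x_t-\bar x_{t_1})$. On $[t_1,t_2]$ we have $\|q_t-g_t\|\le2(\beta C_T)^2=O(\kappa)$. Write $\operatorname{clip}(q_t)=\theta_tq_t$, with $\theta_t=1$ when clipping is inactive. Then

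$$q_{t+1}=(I-\eta\theta_tH)q_t-\eta H\zeta_t',\qquad\|\zeta'_t\|=O(\kappa).$$

Let $M=\max_{t_1\le t\le t_2}\|q_t\|$ and $\theta=\min_t\theta_t$, so that $1/\theta=\max\{1,M/(2C_v)\}$.

On the nonnegative eigenspace of $H$, solve forward from $t_1$. On the negative eigenspace, solve backward from $t_2$. For $x\in[0,1]$, the respective coefficients of the errors are bounded by

$$x(1-\theta x)^k\le\frac1{\theta(k+1)}\quad(k\ge0),\qquad\frac{x}{(1+\theta x)^k}\le\frac1{\theta k}\quad(k\ge1).$$

Summing the harmonic series gives

$$M\le O(\kappa)+O(\iota\kappa)\max\{1,M/(2C_v)\}.$$

Because $\iota\kappa/C_v=O(1/\iota)$, we conclude that $M=O(C_v/\iota)$. Every tracker in this window has norm at most $M+O(\kappa)\le C_v$. □

## C Proof of Theorem 1

### C.1 Construction

Write $x=(z,u,w)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$ and start at $0$. The coordinate $z$ is a clock, $u$ is unstable, and $w$ records perturbations. Set

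$$\omega=\eta\gamma,\qquad P=\Big\lfloor\frac1{4\omega}\Big\rfloor,\qquad t_k=kP,\qquad m=\frac{n+1}{2n},$$

$$B=\Big(\frac{\omega r}n\Big)^8,\qquad\theta=\eta B,\qquad A=\frac{\omega B^2}{C_v},\qquad g=C_v+4A,\qquad s=\eta g.$$

Fix three smooth functions:

- $S$ has compact support and $S(u)=u$ on $[-1,1]$.
- $\chi$ equals $1$ on $[-0.75,0.05]$ and vanishes outside $(-0.85,0.15)$. Put $\chi_t(z)=\chi(z/s-t)$.
- $\psi$ equals $-1$ on $(-\infty,1/5]$ and $1$ on $[1/4,\infty)$.

Let $f_i=-gS(z)-\frac\gamma2S(u)^2+q_i$. There are $\lceil n/10\rceil$ *voters*, with $q_i=10A\chi_0(z)z$. There are $N=\lfloor n/20\rfloor$ *controllers*, and controller $k\in\{1,\dots,N\}$ has

$$q_i=\frac Am\,\chi_{t_k}(z)(z-st_k)\Big(4+\frac{S(u)}\theta\Big)+nB\,\chi_{t_k+1}(z)\,S(u)\,\psi\Big(\frac{\|w\|}r\Big).$$

The remaining nodes have $q_i=0$. Voters and controllers together number at most $n/5$. A controller's first term will make it perturb when $u$ is positive. Its second term will push $u$ in a direction determined by whether it perturbed.

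We have $s\ge r$ and $A/\theta\le B/r$, so all derivatives of $q_i$ of orders $0$ to $3$ are $O(nB/r^3)=O(\omega)$. The assumptions thus hold with $\Delta\le1$ when $c_0$ is small. On the slab $|u|\le1$, every $q_i$ is affine in $u$, and hence $\partial_u^2f=-\gamma$.

Draw each node's first perturbation $p$ in advance. By Lemma 7, all of them satisfy

$$|p_z|,|p_u|\le\omega\theta,\qquad\|p_w\|\ge0.9r,$$

except with probability $n\big(4e^{-d\omega^2\theta^2/(2r^2)}+0.95^d\big)$. This is at most $\delta$ for polynomially large $d$. We work on this event.

### C.2 The Trajectory

Define the *jump* $j_t^{(i)}=p+\eta y_t^{(i)}$ when node $i$ perturbs, and $j_t^{(i)}=0$ otherwise. Then $X_{t+1}=W(X_t-\eta Y_t+j_t)$. We prove the following by induction on $t\le C_T$.

1. The only perturbations before round $t$ are those of all voters in round $0$ and possibly that of controller $k$ in round $t_k$. Every jump has $|j_u|\le\theta$.
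2. Every node has $z_t/s-t\in[-0.75,0.05]$ and $|u_t|\le1$. Also $|\bar u_{t_k}|\le2\theta$ whenever $t_k\le t$.
3. Every node has $\|w_t\|\le0.7r$. This norm is at most $r/5$ if the node has not perturbed, and at least $r/4$ if it perturbed in round $t-1$.

Assume these statements through time $t$. They imply $|z|\le1$. They also imply that $\nabla q_i$ vanishes at node $i$'s iterate, except in the following cases.

| Node and round | $\partial_zq_i$ | $\partial_uq_i$ |
|---|---|---|
| voter, round $0$ | $10A$ | $0$ |
| controller $k$, round $t_k$ | $(A/m)(4+u/\theta)$ | $O(\omega B)$ |
| controller $k$, round $t_k+1$ | $0$ | $nB$ if it perturbed, $-nB$ otherwise |

The $w$-components of all gradients and trackers are zero.

**Disagreement in $u$.** Fix a node. Let $\hat u_t$, $D_t$ and $\hat\jmath_t$ be its values of $u$, $\partial_uq_i$ and $j_u$, each minus the network average. Let $E_t$ be the $u$-component of $y_t^{(i)}-v_t^{(i)}$. Since $W=(I+J)/2$,

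$$E_t=\tfrac12(E_{t-1}+\gamma\hat u_t-D_t),\qquad\hat u_{t+1}=\tfrac12\big(\hat u_t-\eta(E_t-\gamma\hat u_t+D_t)+\hat\jmath_t\big).$$

For small $\omega$, the quantity $\Phi_t=|\hat u_t|+2\eta|E_{t-1}|$ therefore satisfies

$$\Phi_{t+1}\le\tfrac23\Phi_t+2\eta|D_t|+|\hat\jmath_t|,\qquad\Phi_0=0.$$

At every node, this gives $\Phi\le15n\theta$ through time $t+1$.

For controller $k$ before round $t_k$, we have $|D_t|\le B$ and $|\hat\jmath_t|\le\theta$. Both vanish for $t_{k-1}+2\le t<t_k$. Hence $\Phi_{t_k}=O((2/3)^P\theta)=O(\omega\theta)$. In round $t_k$, this controller thus has

$$u=\bar u_{t_k}+O(\omega\theta),\qquad y_u=O(\omega B),\qquad j_u=O(\omega\theta).\tag{10}$$

In round $0$, every node has $y_u=0$ and $|j_u|\le\omega\theta$.

**Who perturbs.** Let $Q_t^{(i)}$ be the value of $\partial_zq_i$ in round $t$. The table and (10) give $0\le Q_t^{(i)}\le14A$ and $0\le\bar Q_t\le1.5A$. The quantity $\sigma_t^{(i)}=y_{t,z}^{(i)}+g$ obeys

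$$\sigma_t^{(i)}=\tfrac12\sigma_{t-1}^{(i)}+\tfrac12\big(Q_t^{(i)}-Q_{t-1}^{(i)}\big)+\tfrac12\bar Q_t,$$

with the convention $\sigma_{-1}=Q_{-1}=0$. In particular, $y_z=-g+O(A)$ at every node.

Each node has at most one round with $Q_t^{(i)}\ne0$. The accumulated contribution of the middle term is zero before that round and nonpositive after it. In all other rounds, therefore, $\sigma_t^{(i)}\le1.5A$. Then $\|y_t^{(i)}\|>C_v$, and the node does not perturb.

A voter has $\sigma_0\in[5A,6A]$, so it perturbs in round $0$. Controller $k$ has $\sigma_{t_k}=mQ_{t_k}+O(2^{-P}A)$. By (10) and $y_u^2/C_v=O(\omega A)$, its tracker satisfies

$$\|y_{t_k}\|=C_v-A\big(\bar u_{t_k}/\theta+O(\omega)\big).$$

So it perturbs if $\bar u_{t_k}>\theta/20$, and it does not if $\bar u_{t_k}<-\theta/20$. Statement 1 is preserved.

**Balancing.** The average satisfies

$$\bar u_{t+1}=(1+\omega)\bar u_t-\frac\eta n\sum_i\partial_uq_i+\bar\jmath_{t,u}.$$

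Thus $\bar u_{t_k+2}=\bar u_{t_k}\mp\theta+O(\omega\theta)$, with the minus sign exactly when controller $k$ perturbed. It follows that $|\bar u_{t_k+2}|\le1.1\theta$.

Until round $t_{k+1}$, this grows by a factor of at most $(1+\omega)^P\le e^{1/4}$, so it stays below $2\theta$. The first period is the same, starting from $|\bar u_1|\le\omega\theta$. The controllers last long enough, because $(N+1)P\ge n/(100\omega)\ge C_T$. Hence $|\bar u|\le3\theta$ throughout, and every node has $|u|\le16n\theta\le1$.

**The coordinates $z$ and $w$.** After $l\ge1$ mixing steps, a jump at node $i'$ has weight $2^{-l}\mathbf 1\{i=i'\}+(1-2^{-l})/n$ at node $i$. The jumps of other nodes have total weight at most $1/5$, and all jumps together have weight at most $0.7$. A node's own jump from the previous round has weight at least $1/2$. Since $0.45r-0.2r=r/4$, statement 3 is preserved.

Each ordinary step advances $z$ by $s+O(\eta A)$, and each jump has $j_z=-s+O(\eta A+\omega\theta)$. The accumulated error is $O(\eta AC_T+\omega\theta)=O(\omega s)$. Each clock therefore lags by between $-O(\omega)$ and $0.7+O(\omega)$ rounds. This preserves statement 2 and completes the induction.

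**Termination.** No node moves farther than $s(C_T+1)+r+32n\theta\le C_d$ from its saved model. The voters thus remain in the escaping phase for $C_T$ rounds, and PEDESTAL terminates. Every average iterate lies in the slab where $\partial_u^2f=-\gamma$. □

## D Proof of Theorem 2

We use $S$ and $\psi$ from Appendix C.

**(a)** Write $x=(u,w)\in\mathbb R\times\mathbb R^{d-1}$, put $B=r^3$, and let

$$f=-\frac\gamma2S(u)^2+\frac12\|w\|^2+\frac B2S(u)\Big(1+\psi\Big(\frac{\|w\|}r\Big)\Big).$$

This function is bounded below, its second and third derivatives are $O(1)$, and the origin is a saddle of curvature $-\gamma$. Start at $(B,0)$, with $a_{-1}=0$. Set $a_t=1$ exactly when $u_t\ge2B$ and $a_{t-1}=0$.

By Lemma 7, with the stated probability all $T$ vectors satisfy $|p_u|\le B/10$ and $\|p\|\ge r/2$, and hence $\|p_w\|\ge r/4$. On this event, while $|u_t|\le1$,

$$w_{t+1}=a_tp_{t,w},\qquad u_{t+1}=(1+\gamma)u_t-Ba_{t-1}+a_tp_{t,u}.$$

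We claim that $u_t\in[B/2,2.1B]$ whenever $a_{t-1}=0$. If $u_t<2B$, the claim persists because $\gamma\le1/20$. Otherwise $u_{t+1}\in[1.9B,2.4B]$, $a_{t+1}=0$, and $u_{t+2}\in[0.9B,1.6B]$. The claim follows, and $\|x_t\|\le2.4B+r\le2r$ throughout. Without perturbations, $u_t=B(1+\gamma)^t$ until it exceeds $1$.

**(b)** Take $f(x)=-\gamma S(x)^2/2$ and $x_0=0$, and put $\omega=\eta\gamma$. We may assume $3D\sqrt\omega<1$, since otherwise there is nothing to prove. Define

$$e_t=v_t+\gamma x_t,\qquad U_t=e_t-\frac{\omega+\beta}\eta x_t.$$

While $|x_t|\le1/2$ and $|v_t|\le\min\{C_v,1/2\}$, the updates are

$$e_{t+1}=(1-\beta)e_t+a_tp_t,\qquad x_{t+1}=(1+\omega)x_t-\eta e_t,\qquad U_{t+1}=(1+\omega)U_t+a_tp_t.$$

After the forced perturbation in round $0$, perturb exactly when $Z_t=|U_t|/\varsigma$ exceeds $D$. Let $M=1/(2\sqrt\omega)$, and stop the process when $Z_t>M$.

Before stopping, and for $t\le C_T$, we have $|e_t|\le C_TD\varsigma$ and $\gamma|x_t|\le|e_t|+|U_t|$. The conditions above therefore hold for small $\varsigma$. If the process has not stopped by round $C_T$, the node reports a point of curvature $-\gamma$.

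Let $\Psi(z)=z-z^2/(4M)$, which increases on $[0,2M]$. The stopped process stays in this interval, because $\omega\le1/9$ and $D\le2M/3$. There are two cases.

- If $Z_t\le D$, no perturbation is applied, and $\Psi$ increases by at most $\omega D$.
- If $D<Z_t\le M$, the perturbation cannot change the sign of $U_t$. Thus $Z_{t+1}$ has conditional mean $(1+\omega)Z_t$ and variance $1$. The expected increase of $\Psi$ is at most $\omega M-1/(4M)=0$.

Since $Z_1\le D$ and $\Psi(M)=3M/4$, Markov's inequality bounds the probability of stopping by round $C_T$ by

$$\frac{D(1+\omega C_T)}{3M/4}\le3D\sqrt\omega\,(1+\omega C_T).\qquad\square$$

## E Auxiliary Lemmas

**Lemma 5.** *(Mixing) Suppose $U_{t+1}=W(U_t+D_t)$, and each $C_l$ has identical blocks. Then $\|U_t^\perp\|\le\|U_0^\perp\|+\tau\max_{l<t}\|D_l-C_l\|$.*

*Proof.* We have $U_t^\perp=W^tU_0^\perp+\sum_{l<t}(W^{t-l}-J)(D_l-C_l)$. Take norms and use the definition of $\tau$. □

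**Lemma 6.** *(Pinelis [1994], Theorem 3.5) Let $m_k$ be martingale differences in a Hilbert space, with $\|m_k\|\le B_k$ for constants $B_k$. Then*

$$\Pr\Big(\Big\|\sum_km_k\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_kB_k^2}\Big).$$

**Lemma 7.** *(Standard facts about the ball) Let $p$ be uniform in $B_0(r)\subset\mathbb R^d$, and let $\mathbf e$ be a unit vector. The density of $\langle p,\mathbf e\rangle$ is at most $\sqrt d/r$. For $t\in[0,1]$, we have $\Pr(|\langle p,\mathbf e\rangle|>tr)\le2e^{-dt^2/2}$ and $\Pr(\|p\|\le tr)=t^d$.*
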